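# On-Line Policy Iteration in a Quadratic Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas showed that on-line policy iteration (PI) for discounted dynamic programming converges finitely to a policy that is locally optimal over the states visited infinitely often. We give a version of on-line PI with a stronger guarantee. It retains cost improvement, and at each stage it evaluates the Q-factors of the current policy at no more than one state, always a state already encountered. Its policy is exactly locally optimal over *all* the states encountered so far, at all but $s(s+1)$ stages, where $s$ is the number of distinct states on the trajectory. The bound does not depend on the discount factor, the number of controls, the transition probabilities, or the size of the state space. Among methods that make one evaluation per stage, it is asymptotically optimal within a factor of 4. By contrast, the original algorithm can pass through every one of exponentially many policies. We also give variants that attain global optimality, and a variant that tolerates errors in the Q-factors.

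## 1. ON-LINE POLICY ITERATION WITH MEMORY FOR DISCOUNTED PROBLEMS

We strengthen the convergence theorem for on-line policy iteration (PI) of Bertsekas [Ber21]. His algorithm examines the Q-factors of the current policy at the current state, and changes the control there if a better one exists. His main result [Ber21, Prop. 2.2] is that the policies are eventually equal to some $\bar\mu$, that the set $\bar X$ of states visited infinitely often is invariant under $\bar\mu$, and that $\bar\mu$ is locally optimal over $\bar X$. The last property means that no change of controls within $\bar X$ can improve $\bar\mu$. The proof bounds the number of changes only by the number of policies.

Our algorithm stores the Q-factors that it computes, and may return to earlier states for evaluation and improvement. It keeps all of the above conclusions, and adds two:

(a) Local optimality holds over every state that has been encountered, even once.

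(b) It holds at all but $s(r+1)$ stages, where $s$ is the number of distinct states encountered, and $r\le s$ is the number of states whose control is ever changed.

Some modification of the original algorithm is necessary for (b). We show that every method that alters the policy only at the current state can violate local optimality at exponentially many stages. We also show that the order $sr$ in (b) cannot be reduced.

The closest subsequent work is Chang's on-line policy switching method [Cha21], which has the same convergence property as [Ber21], also without a rate. Li et al. [LCL26] prove cost improvement for a related method on deterministic finite horizon problems. Real-time dynamic programming [BBS95] attains optimality on the relevant states from optimistic initial values, but does not guarantee improvement over a base policy.

For off-line PI with $n$ states, $A$ state-control pairs, and discount factor $\alpha$, put $H=1/(1-\alpha)$. Howard's method needs $O(AH\log H)$ iterations [Sch16], improving on [Ye11] and [HMZ13]. The randomized variant in [GST26] needs about $nH$ iterations, up to logarithmic factors. Each of these iterations examines all $n$ states. When $\alpha$ is not fixed, Howard's method can take exponentially many iterations [HDJ12], even on deterministic problems [ZhY26].

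We use several known ideas. Optimization over a subset of states amounts to solving an induced problem on that subset [CRB02], [OVZ26], whose data depend on the dynamics outside it. The cost vectors of policies that agree outside a subset lie in an affine space of corresponding dimension [DTL19]. Affine combination of past iterates goes back to [And65], linear programming over a subspace of cost vectors to [ScS85], and planning at remembered states appears in [Sut90]. Our main observation is that the improvement steps themselves span the relevant affine space. As a result, the induced problem can be solved from the Q-factors of the successive current policies, even while the subset is growing.

We use the model of [Ber21]. The states are $1,\ldots,n$, the control sets $U(x)$ are finite, the transition probabilities are $p_{xy}(u)$, the transition costs are $g(x,u,y)$, and $0<\alpha<1$. For $J\in\Re^n$ and a stationary policy $\mu$, let

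$$Q_J(x,u)=\sum_{y=1}^n p_{xy}(u)\big(g(x,u,y)+\alpha J(y)\big),\tag{1.1}$$

$$(T_\mu J)(x)=Q_J\big(x,\mu(x)\big),\qquad (TJ)(x)=\min_{u\in U(x)}Q_J(x,u).$$

The operators $T_\mu$ and $T$ are monotone contractions of modulus $\alpha$ in the sup-norm $\|\cdot\|$. Their fixed points are the cost vector $J_\mu$ and the optimal cost vector $J^*$; see [Put94]. We write $Q_\mu$ for $Q_{J_\mu}$, so that $J_\mu(x)=Q_\mu(x,\mu(x))$. We will often use the facts that $Q_J$ is affine in $J$, and that

$$R_\mu J=J-T_\mu J\tag{1.2}$$

defines an affine bijection of $\Re^n$ with $R_\mu J_\mu=0$.

A state $x$ is *improvable* under $\mu$ if $Q_\mu(x,u)<J_\mu(x)$ for some $u\in U(x)$. Replacing $\mu(x)$ by such a control is called a *switch* at $x$. By [Ber21, Prop. 2.1], the resulting policy $\mu'$ satisfies

$$J_{\mu'}\le J_\mu,\qquad J_{\mu'}(x)<J_\mu(x).\tag{1.3}$$

An *evaluation* of $\mu$ at $x$ is the computation of $Q_\mu(x,u)$ for all $u\in U(x)$. This is the basic operation of rollout and of on-line PI, and it is expensive because it involves the entire system. The algorithm of [Ber21] uses up to one evaluation per stage. We keep this budget, and our algorithm has no other access to the model.

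## 2. ON-LINE VARIANTS OF POLICY ITERATION WITH STORED Q-FACTORS

Stage $k$ begins with a state $x_k$ and a policy $\mu^k$. Let $X_k=\{x_0,\ldots,x_k\}$. The policy is changed only by switches at encountered states. We list all the policies produced so far as

$$\nu^0=\mu^0,\ \nu^1,\ \ldots,\ \nu^j,$$

where $\nu^i$ is obtained from $\nu^{i-1}$ by a switch at the state $w_i$. The index $j$ always refers to the latest policy. We write

$$J_i=J_{\nu^i},\qquad Q_i=Q_{\nu^i},\qquad W(a,i)=\{w_{a+1},\ldots,w_i\},$$

with $W(a,i)$ empty if $a\ge i$.

For an encountered state $x$, let $b(x)$ be the value of $j$ when $x$ was first met. The algorithm keeps a *table* of the vectors $Q_i(x,\cdot)$ for $b(x)\le i\le j$. The entries with a given $i$ form *column* $i$. It also keeps a *waiting list* $P$ of states, which is initially empty. Stage $k$ consists of four steps.

**Step 1 (Evaluation).** If $x_k$ is new, set $b(x_k)=j$ and evaluate $\nu^j$ at $x_k$. If $x_k$ is not new and $P$ is nonempty, remove a state from $P$ and evaluate $\nu^j$ there. In the remaining case do nothing, and call the stage *idle*. If the stage is idle, or if $P$ is now nonempty, go to Step 4.

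**Step 2 (Reoptimization).** Complete column $j$. Let $a=\max_{x\in X_k}b(x)$ and $W=W(a,j)$. Make at most $|W|$ switches within $W$, filling in their columns, so that no state of $W$ remains improvable.

**Step 3 (New switch).** If some $w\in X_k$ is improvable, set

$$P=\big\{x\in X_k\mid w\notin W(b(x),j)\big\},\tag{2.1}$$

and then make a switch at $w$.

**Step 4 (Control).** Let $\mu^{k+1}$ be the latest policy, and apply $u_k=\mu^{k+1}(x_k)$. If $x_k$ is new and $P$ is nonempty, the rollout control, which minimizes $Q_{\mu^k}(x_k,\cdot)$, may be applied instead. The next state has distribution $p_{x_k\cdot}(u_k)$.

The following three lemmas show that Step 2 can be carried out without any evaluations.

**Lemma 2.1:** For $0\le a\le j$, the affine hull of $J_a,\ldots,J_j$ is

$$\mathcal A(a,j)=\big\{J\in\Re^n\mid (R_{\nu^a}J)(x)=0\ \text{ for all }x\notin W(a,j)\big\}.$$

**Proof:** Since $R_{\nu^a}$ is an affine bijection and $R_{\nu^a}J_a=0$, it suffices to show that the vectors $R_{\nu^a}J_i$, $a<i\le j$, span the space of vectors supported on $W(a,j)$. The policies $\nu^i$ and $\nu^a$ agree outside $W(a,i)$, so $R_{\nu^a}J_i$ is supported on $W(a,i)$.

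Take $w\in W(a,j)$, and let $i>a$ be the first index with $w_i=w$. The policy $\nu^{i-1}$ agrees with $\nu^a$ at $w$, and with $\nu^i$ elsewhere. Thus $(R_{\nu^a}J_i)(w)=0$ would imply $J_i=T_{\nu^{i-1}}J_i$, and hence $J_i=J_{i-1}$, contrary to Eq. (1.3). The vectors corresponding to these first indices therefore form a triangular system with nonzero diagonal, so they are a basis. **Q.E.D.**

**Lemma 2.2:** Let $j\ge1$, let $X$ be the set of states encountered so far, and let

$$O=\big\{x\in X\mid w_j\in W(b(x),j-1)\big\}.$$

Suppose that the columns before $j$ are complete, and that $Q_j(x,\cdot)$ is known for $x\in X\setminus O$. Then column $j$ can be completed by solving a system of $|X|+1$ linear equations.

**Proof:** Assume that $O$ is nonempty, and let $a=\max_{x\in O}b(x)$. Then $w_j\in W(a,j-1)$, so $\mathcal A(a,j)=\mathcal A(a,j-1)$. By Lemma 2.1, $J_j$ is an affine combination of $J_a,\ldots,J_{j-1}$. We must find the coefficients, although some states may have arrived too late to have entries in these columns.

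Let $\sigma$ be the policy that equals $\nu^j$ on $O$ and $\mu^0$ elsewhere. For $a\le i\le j$, every component

$$(R_\sigma J_i)(x)=Q_i\big(x,\nu^i(x)\big)-Q_i\big(x,\sigma(x)\big)$$

is known:

- If $x\in O$, it is given by the table when $i<j$, because $i\ge a\ge b(x)$. It is zero when $i=j$.
- If $x\in X\setminus O$, it is given by the table when $i\ge b(x)$. It is zero when $i<b(x)$, because then $\nu^i(x)=\mu^0(x)$.
- If $x\notin X$, it is zero, again because $\nu^i(x)=\mu^0(x)$.

We can therefore form the system

$$\sum_{i=a}^{j-1}\lambda_i=1,\qquad \sum_{i=a}^{j-1}\lambda_i(R_\sigma J_i)(x)=(R_\sigma J_j)(x),\quad x\in X,$$

which has a solution by the first paragraph. Since $R_\sigma$ is affine and injective, every solution satisfies $J_j=\sum_i\lambda_iJ_i$. Hence $Q_j(x,\cdot)=\sum_i\lambda_iQ_i(x,\cdot)$, and for $x\in O$ all the terms on the right are in the table. **Q.E.D.**

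**Lemma 2.3:** Suppose that the table is complete, and let $a$ and $W$ be as in Step 2. By solving one linear program and at most $|W|$ linear systems, all formed from the table, we can find the switches required in Step 2 and complete their columns.

**Proof:** Consider the problem in which the controls outside $W$ are fixed at those of $\nu^j$, which coincide there with those of $\nu^a$. Let $\hat T$ be its Bellman operator and $\hat J$ its optimal cost vector. Solve the following program in $\lambda_a,\ldots,\lambda_j$:

$$\begin{aligned}
&\text{maximize}\quad \sum_{x\in W}\sum_{i=a}^j\lambda_iJ_i(x)\\
&\text{subject to}\quad \sum_{i=a}^j\lambda_i=1,\qquad \sum_{i=a}^j\lambda_i\big(J_i(x)-Q_i(x,u)\big)\le0,\quad x\in W,\ u\in U(x).
\end{aligned}$$

By Lemma 2.1, as $\lambda$ ranges over the feasible set, $J=\sum_i\lambda_iJ_i$ ranges over the vectors of $\mathcal A(a,j)$ with $J\le\hat TJ$. All these vectors satisfy $J\le\hat J$, and $\hat J$ is one of them. Thus an optimal $J$ agrees with $\hat J$ on $W$. Outside $W$, both vectors satisfy the Bellman equation of $\nu^a$. It follows that $\|J-\hat J\|\le\alpha\|J-\hat J\|$, so $J=\hat J$.

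We now know $Q_{\hat J}=\sum_i\lambda_iQ_i$ on $W$, and minimizing it gives an optimal policy $\hat\nu$ for the restricted problem. We move toward $\hat\nu$ by a standard argument. As long as the latest policy $\nu$ satisfies $Q_\nu(x,\hat\nu(x))<J_\nu(x)$ for some $x\in W$, switch to $\hat\nu(x)$ at that state. Each state is switched at most once. Since $b(y)\le a$ for all $y\in X_k$, Lemma 2.2 applies after each switch with $O=X_k$, and gives the entire new column.

At termination $T_{\hat\nu}J_\nu\ge J_\nu$, and iterating gives $\hat J\ge J_\nu$. Thus $J_\nu=\hat J$, and no state of $W$ is improvable. **Q.E.D.**

We can now verify that the algorithm is well defined. A state $w$ chosen in Step 3 lies outside $W$, so the list (2.1) contains the most recently discovered state and is nonempty. The policy then stays fixed until this list is exhausted. By that time it has been evaluated at every state of the list, and at every state discovered in the meantime. These are exactly the states of $X\setminus O$ in Lemma 2.2, so the column can be completed in Step 2. If instead a new state arrives when $P$ is empty, its own evaluation completes the table.

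We first record the cost improvement property.

**Proposition 2.1:** We have $J_{\mu^{k+1}}\le J_{\mu^k}$ for all $k$. Moreover, conditioned on the history up to $x_k$, the expected discounted cost actually incurred from stage $k$ onward is at most $J_{\mu^k}(x_k)$.

**Proof:** The first assertion follows from Eq. (1.3). It implies that either choice of control in Step 4 satisfies $Q_{\mu^{t+1}}(x_t,u_t)\le J_{\mu^t}(x_t)$, that is,

$$E\big\{g(x_t,u_t,x_{t+1})+\alpha J_{\mu^{t+1}}(x_{t+1})\ \big|\ \text{history up to }x_t\big\}\le J_{\mu^t}(x_t).$$

Multiply by $\alpha^{t-k}$, take expectations given the history up to $x_k$, and sum over $t\ge k$. The bounded terms involving $J_{\mu^t}$ telescope, which gives the second assertion. **Q.E.D.**

### *Convergence to a Policy that is Optimal over All Encountered States*

We use the notion of local optimality introduced in [Ber21].

**Definition 2.1:** A policy $\mu$ is *locally optimal over* a set $X$ if it is optimal for the problem obtained by fixing the controls outside $X$ at those of $\mu$.

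By Bellman's equation for the restricted problem, this holds if and only if no state of $X$ is improvable. In particular, the property passes to subsets of $X$. We denote by $J^*_X$ the optimal cost vector when the controls outside $X$ are fixed at those of $\mu^0$.

The following is our main result.

**Proposition 2.2:** Let $X_\infty$ be the set of all states that occur in $\{x_k\}$, and let $\bar X$ be the set of those that occur infinitely often. Let $s=|X_\infty|$, and let $r\le s$ be the number of distinct states at which a switch is made.

(a) For every realization of $\{x_k\}$, all but at most $s(r+1)$ stages are idle. At every idle stage $k$, no evaluation is made, $\mu^{k+1}=\mu^k$, and $\mu^k$ is locally optimal over $X_k$, so that $J_{\mu^k}=J^*_{X_k}$.

(b) The policies $\mu^k$ are eventually equal to a policy $\bar\mu$ that is locally optimal over $X_\infty$, and hence over $\bar X$.

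(c) With probability one, $p_{xy}(\bar\mu(x))=0$ for all $x\in\bar X$ and $y\notin\bar X$.

**Proof:** (a) Each stage that is not idle contains exactly one evaluation. There are $s$ evaluations at first visits. Any other evaluation is made at a state $x$ that was put on the waiting list because of a switch at some state $w$. Charge it to the pair $(x,w)$. After that switch, $w$ belongs to $W(b(x),j)$ for all subsequent values of $j$, so by Eq. (2.1) the pair is never charged again. There are at most $sr$ pairs, which gives the bound.

We next claim that if stage $k$ ends with $P$ empty, then $\mu^{k+1}$ is locally optimal over $X_k$. If the stage is not idle, it reached Step 3 and found no improvable state, since a switch would have left $P$ nonempty. If the stage is idle, then stage $k-1$ ended with $P$ empty, $X_k=X_{k-1}$, and $\mu^{k+1}=\mu^k$. The claim follows by induction, and it applies to every idle stage. Since $\mu^k$ agrees with $\mu^0$ outside $X_k$, we obtain $J_{\mu^k}=J^*_{X_k}$ at these stages.

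(b) For all sufficiently large $k$, the stage is idle and $X_k=X_\infty$. The result follows from (a).

(c) Here we argue as in [Ber21]. By the conditional Borel–Cantelli lemma, the following holds with probability one for all triples with $p_{xy}(u)>0$: if $u$ is applied at $x$ infinitely often, then $y$ occurs infinitely often. By (a) and (b), the control $\bar\mu(x)$ is applied infinitely often at each $x\in\bar X$. **Q.E.D.**

Part (a) bounds the number of exceptional stages. The time of the last one cannot be bounded in terms of $s$, since a new state may appear arbitrarily late. At the remaining stages, $\mu^k$ is the best policy obtainable from $\mu^0$ by changes at the states encountered so far.

Besides its evaluation, a stage involves at most one linear program, $r+1$ linear systems, and $r$ switches. The table therefore has $O(s^3)$ columns. With rational data, this additional work is polynomial in $s$, the number of controls at the encountered states, and the encoding length of the Q-factors.

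### *Counterexamples and Lower Bounds*

We first show that replacing $\bar X$ by $X_\infty$ can improve the cost even on $\bar X$. Let $\alpha=1/2$, and consider the following deterministic problem with $x_0=1$.

| State | Control used by $\mu^0$ | Other control |
|---|---|---|
| 1 | go to 2 at cost 3 | go to 3 at cost 0 |
| 2 | go to 3 at cost 0 | none |
| 3 | stay at cost 8 | go to 4 at cost 0 |
| 4 | stay at cost 2 | go to 1 at cost 3 |

Here $J_{\mu^0}=(7,8,16,4)$. The algorithm of [Ber21] visits $1,2,3,4$ and switches only at 3, obtaining the cost vector $(7/2,1,2,4)$. It then stays at 4 forever, since $3+7/4>4$. Our algorithm also visits all four states, so by Prop. 2.2 it finds an optimal policy. This policy follows the cycle $4\to1\to3\to4$, and has $J^*(4)=24/7<4$.

Our two lower bounds use a common construction. Take an auxiliary problem with transition probabilities $q_{xy}(u)$ and expected stage costs $c(x,u)$. For a distribution $\rho$ on the states and $\theta\in(0,1)$, form the problem with the same expected stage costs and

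$$p_{xy}(u)=(1-\theta)\rho(y)+\theta q_{xy}(u).\tag{2.2}$$

Let $V_\mu$ and $Q^{\rm aux}_\mu$ be the costs and Q-factors of the auxiliary problem with discount factor $\beta=\alpha\theta$. Substitution in Bellman's equation gives

$$J_\mu(x)=V_\mu(x)+\gamma_\mu,\qquad Q_\mu(x,u)=Q^{\rm aux}_\mu(x,u)+\gamma_\mu,\tag{2.3}$$

where

$$\gamma_\mu=\frac{\alpha(1-\theta)}{1-\alpha}\sum_y\rho(y)V_\mu(y).$$

Thus the two problems have the same improvable states.

The first bound uses a binary counter of the kind introduced in [MeC94]. We choose $\rho$ so that the trajectory itself imposes the unfavorable order of switches.

**Proposition 2.3:** Let $\alpha,\epsilon\in(0,1)$ and $d\ge1$. There is a problem with $2d+1$ states, at most two controls per state, and positive transition probabilities, together with a pair $(x_0,\mu^0)$, for which the following holds. Consider any method, even one that knows the model, in which $\mu^{k+1}$ can differ from $\mu^k$ only at $x_k$. With probability at least $1-\epsilon$, there are at least $2^d-1$ stages $k$ at which $x_k$ is improvable under $\mu^k$. In particular, with probability at least $1-\epsilon$, the algorithm of [Ber21] passes through all $2^d$ policies of the problem.

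**Proof:** The auxiliary states are $0$, $1,\ldots,d$, and $1',\ldots,d'$. States $1,\ldots,d$ have the controls $u=\pm1$, and the others have one control. States $0$, $1$, and $1'$ lead to $0$. For $i\ge2$, state $i$ leads to $i-1$ under $u=1$ and to $(i-1)'$ under $u=-1$, while state $i'$ leads to each of these two states with probability $1/2$. All costs are zero except $c(1,u)=-u$.

By induction on $i$,

$$V_\mu(i')-V_\mu(i)=(\beta/2)^{i-1}\mu(1)\cdots\mu(i).$$

Also, $V_\mu(i')$ is the average of the two auxiliary Q-factors at $i$. Hence $i$ is improvable exactly when $\mu(1)\cdots\mu(i)=-1$. Define

$$Z(\mu)=\sum_{i\ \text{improvable under }\mu}2^{d-i}.$$

Changing the control at $i$ reverses the improvability of $i,\ldots,d$. This increases $Z$ if $i$ was not improvable, and decreases $Z$ by exactly 1 if $i$ was the largest improvable index. Let $x_0=0$ and $\mu^0=(-1,1,\ldots,1)$, so that $Z(\mu^0)=L$, where $L=2^d-1$.

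Put $\zeta=\epsilon2^{-d-2}$. In Eq. (2.2), take $\theta=\zeta^{d+1}$ and $\rho(i)=\zeta^{d+1-i}$ for $i=1,\ldots,d$, and divide the remaining mass equally among the other states.

Call stage $k$ a *violation* if $x_k$ is improvable under $\mu^k$. Call a violation *irregular* if $x_k$ is not the largest improvable index. Condition on the history just before $x_k$ is drawn, which includes $\mu^k$, and suppose that the largest improvable index is $i$. A violation has probability at least $\rho(i)/2$. An irregular violation has probability at most

$$\theta+\sum_{l=1}^{i-1}\rho(l)\le2\zeta\rho(i).$$

Thus the second probability is at most $4\zeta$ times the first. Summing over the stages preceded by fewer than $L$ violations, we find that the expected number of irregular violations among the first $L$ violations is at most $4\zeta L\le\epsilon$.

If there are fewer than $L$ violations in all, and none is irregular, then $Z(\mu^k)>0$ for every $k$. This event has probability zero, because whenever $Z(\mu^k)>0$ a violation has conditional probability at least $\rho(1)/2$. This proves the first assertion. The algorithm of [Ber21] switches at every violation and never repeats a policy, which proves the second. **Q.E.D.**

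On this problem, our algorithm has at most $(2d+1)(d+1)$ stages that are not idle. The next proposition shows that its bound is of the right order, even among methods that may evaluate arbitrary policies at arbitrary states and need not improve the cost.

**Proposition 2.4:** Let $\alpha\in(0,1)$, $N\ge2$, and $1\le r\le N$. There is a finite family of problems with $N+1$ states, in each of which only $r$ states can ever be improvable, with the following property. Consider any method, possibly randomized, that learns about the problem from the states and costs along its trajectory and from at most one evaluation per stage. For some member of the family, the expected number of stages $k$ at which $\mu^k$ is not locally optimal over $X_k$ is at least

$$\frac{Nr}{4}-N(3+\ln r).$$

**Proof:** The states are $0,\ldots,N$, with $x_0=0$. State 0 has one control, and every other state has the controls $1,\ldots,2N^2$. A member of the family is specified by distinct states $y_1,\ldots,y_r\in\{1,\ldots,N\}$ and controls $v_1,\ldots,v_r$. We choose it uniformly at random.

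In the auxiliary problem, the pair $(y_i,v_i)$ leads to $y_{i-1}$ for $i\ge2$, and all other pairs lead to 0. The only nonzero cost is $c(y_1,v_1)=-1$. In Eq. (2.2), let $\rho$ be uniform on $\{1,\ldots,N\}$ and let $\theta=N^{-4}$. We realize the expected costs by setting $g(y_1,v_1,0)=-1/\theta$, and $g=0$ otherwise.

The *depth* of a policy $\mu$ is the largest $\ell\le r$ such that $\mu(y_i)=v_i$ for all $i\le\ell$. For a policy of depth $\ell$,

$$Q_\mu^{\rm aux}(y_i,v_i)=-\beta^{i-1},\qquad i\le\min\{\ell+1,r\},\tag{2.4}$$

and all other auxiliary Q-factors are zero. The constant $\gamma_\mu$ depends only on $\ell$. If $\ell<r$, then $y_{\ell+1}$ is improvable.

Consider first an idealized run, in which $x_1,x_2,\ldots$ are independent with distribution $\rho$, the observed costs are zero, and evaluations are answered correctly. Fix this state sequence and the random bits of the method. Both are independent of the pairs $(y_i,v_i)$.

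For the analysis, keep a counter $m$, initially zero. Suppose that at stage $k$ the method evaluates the policy $\sigma$ at the state $x$; if it makes no evaluation, insert a fixed one. Perform the test

$$x=y_{m+1}\qquad\text{or}\qquad v_{m+1}\in\big\{\sigma(y_{m+1}),\,\mu^k(y_{m+1})\big\}.$$

If the test succeeds, increase $m$ and test again within the same stage, stopping for good when $m=r$. If it fails, proceed to the next stage. After a failure, both $\sigma$ and $\mu^k$ have depth at most $m<r$. By Eqs. (2.3) and (2.4), the answer to the evaluation is then determined by the first $m$ pairs.

Consequently, the first $m$ pairs determine the run until the counter reaches $m$, and they determine the subsequent tests for as long as these fail. Given the first $m$ pairs, the next pair is uniform over $2N^2(N-m)$ values. Each test succeeds for a fraction of these values that is at most

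$$\frac1{N-m}+\frac1{N^2}\le f_m,\qquad\text{where }f_m=\frac{N+1}{N(N-m)}.$$

Let $t_m$ be the number of tests made with counter value $m$, with $t_m=\infty$ if that value is never reached. The union bound gives $\Pr(t_m>t)\ge1-tf_m$. Since $1/f_m\le N$,

$$E\{\min(t_m,N)\}\ge\sum_{t\ge0}\max\{0,1-tf_m\}\ge\frac1{2f_m}.$$

Put $K=\sum_{m=0}^{r-1}\big(\min(t_m,N)-1\big)$. Then $K\le N^2$, each stage $k<K$ ends with a failed test, and

$$E\{K\}\ge\frac{N}{2(N+1)}\sum_{m=0}^{r-1}(N-m)-r\ge\frac{Nr}4-r.$$

Now average also over the state sequence and the random bits. Let $C$ be the first stage by which all of $y_1,\ldots,y_r$ have been encountered. Then $E\{C\}=N\sum_{i=1}^r1/i\le N(1+\ln r)$. At each stage with $C\le k<K$, the policy $\mu^k$ is not locally optimal over $X_k$. The expected number of such stages is at least $Nr/4-r-N(1+\ln r)$.

Finally, the actual and idealized runs can be coupled to agree for the first $N^2$ stages, except with probability at most $N^2\theta$. Passing to the actual run thus loses at most $N^4\theta=1$ in the expected count. Since $r+1\le2N$, the stated bound holds on average over the family, and hence for some member. **Q.E.D.**

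For these problems, Prop. 2.2 gives the upper bound $(N+1)(r+1)$. The ratio of the two bounds tends to 4 as $r\to\infty$.

### *Variants with Global Optimality Properties*

In [Ber21], global optimality is obtained, without a rate, in two cases. In the first, additional states are selected for exploration. In the second, no policy has a nonempty proper invariant set. We obtain quadratic bounds in both cases.

**Proposition 2.5:**

(a) Run the algorithm with all $n$ states regarded as already encountered, with $b(x)=0$ for all $x$, and with all states initially on the waiting list. Then $\mu^k$ is optimal for all $k\ge n(n+1)$, and at most $n(n+3)/2$ switches are made.

(b) Suppose that the Markov chain of every policy is irreducible. Perform the evaluations and switches of (a) in order, at most one per stage, postponing each until the system is at the state concerned. Always apply the control of the latest policy. Then an optimal policy is reached with probability one, after at most $n(n+3)/2$ switches. The expected number of transitions needed is at most $n(3n+5)\tau/2$, where $\tau$ is the largest expected passage or return time over all states and policies.

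**Proof:** (a) Here $a=0$ throughout. Each switch in Step 3 enlarges $W$ by one state, so there are at most $n$ such switches. Each of them puts all $n$ states on the waiting list. Including the initial list, there are at most $n(n+1)$ evaluations, and they occupy consecutive stages starting at stage 0. After the last one, no state is improvable. The successive executions of Step 2 have $|W|=0,1,\ldots$, so the total number of switches is at most $n+\sum_{t=0}^nt=n(n+3)/2$.

(b) The policy is fixed between consecutive operations, so each wait has conditional expectation at most $\tau$. By (a), there are at most $n(n+1)+n(n+3)/2$ operations. **Q.E.D.**

The method in (b) has the same information as the algorithm of [Ber21], and it also switches only at the current state. The difference is that it may decline an available improvement. On the problem of Prop. 2.3, this reduces the number of switches from $2^d-1$ to $O(d^2)$.

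### *A Variant with Inexact Q-Factors*

So far, as in [Ber21], evaluations have been exact. Suppose now that $|g|\le1$, and that an evaluation of a policy $\sigma$ returns numbers $\tilde Q_\sigma(x,u)$ within $\eta\in(0,1]$ of the true values. We allow earlier policies to be evaluated as well as the current one. To control the errors, we bound the coefficients of the affine combinations.

Keep a list of *reference policies* $\sigma^1,\ldots,\sigma^m$, initially consisting of $\mu^0$. Stage $k$ is idle if every reference policy has already been evaluated at every state of $X_k$. Otherwise, make one of the missing evaluations. If none is then missing, carry out the following steps, in which $\mu$ denotes the latest policy.

(i) Look for $\lambda\in[-1,1]^m$ with $\sum_i\lambda_i=1$ and

$$\Big|\sum_{i=1}^m\lambda_i\Big(\tilde Q_{\sigma^i}\big(x,\sigma^i(x)\big)-\tilde Q_{\sigma^i}\big(x,\mu(x)\big)\Big)\Big|\le2(m+1)\eta,\qquad x\in X_k.\tag{2.5}$$

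If there is no such $\lambda$, append $\mu$ to the reference list and stop.

(ii) Put $\hat Q=\sum_i\lambda_i\tilde Q_{\sigma^i}$ and $\delta=7mH\eta$. If $\hat Q(x,u)<\hat Q(x,\mu(x))-3\delta$ for some $x\in X_k$ and $u\in U(x)$, replace $\mu(x)$ by $u$ and return to (i). Otherwise stop.

At every stage, the control of the latest policy is applied.

**Proposition 2.6:** Let $s$ and $r$ be defined as in Prop. 2.2, and let

$$M=2(r+1)\log_2\frac{5(r+1)H}{\eta}.$$

The preceding variant satisfies $J_{\mu^{k+1}}\le J_{\mu^k}$ for all $k$. All but at most $sM$ stages are idle, and at every idle stage,

$$\|J_{\mu^k}-J^*_{X_k}\|\le35MH^2\eta.$$

**Proof:** Suppose that $\lambda$ is found in (i), and let $J=\sum_i\lambda_iJ_{\sigma^i}$. The vector $R_\mu J$ vanishes outside $X_k$, where all the policies agree. On $X_k$, its components have magnitude at most $2(m+1)\eta+2m\eta\le6m\eta$. Hence $\|J-J_\mu\|\le6mH\eta$, and $|\hat Q-Q_\mu|\le\delta$ on $X_k$.

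Every change in (ii) is therefore a switch. This proves cost improvement, and shows that the loop terminates. If it stops in (ii), then $J_\mu(x)\le Q_\mu(x,u)+5\delta$ for all $x\in X_k$ and $u\in U(x)$. The contraction property for the restricted problem gives

$$\|J_\mu-J^*_{X_k}\|\le5H\delta=35mH^2\eta.$$

At an idle stage, the policy and the encountered set are unchanged since such a stop. Each reference policy is evaluated at most $s$ times, so it remains to show that $m\le M$ at all times.

Each $R_{\mu^0}J_{\sigma^i}$ is supported on the $r$ switched states. Thus the vectors $z_i=J_{\sigma^i}-J_{\mu^0}$ lie in a subspace of dimension $r$, and $\|z_i\|\le2H$. For $I\subset\{1,\ldots,m\}$, put $z_I=\sum_{i\in I}z_i$. We claim that $\|z_I-z_{I'}\|>\eta$ whenever $I\ne I'$ and $|I|=|I'|$.

Otherwise, let $l$ be the largest index that lies in exactly one of the two sets. Then $J_{\sigma^l}$ is within $\eta$ of a vector $J=\sum_{i<l}\lambda_iJ_{\sigma^i}$, with $\lambda_i\in\{-1,0,1\}$ and $\sum_i\lambda_i=1$. Hence $\|R_{\sigma^l}J\|\le2\eta$. At the time when $\sigma^l$ was appended, the list had $l-1$ members, and these coefficients made the left side of Eq. (2.5) at most $2\eta+2(l-1)\eta=2l\eta$. So $\sigma^l$ would not have been appended, which proves the claim.

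The vectors $z_I$ lie in a ball of radius $2mH$ in an $r$-dimensional normed space. By comparison of volumes, such a ball contains at most $(1+4mH/\eta)^r$ points at mutual distances greater than $\eta$. Counting the subsets by cardinality, we obtain

$$2^m\le(m+1)(1+4mH/\eta)^r\le(5mH/\eta)^{r+1}.$$

With $t=m/(r+1)$ and $B=\log_2(5(r+1)H/\eta)$, this reads $t\le\log_2t+B$. If $t\ge4$, then $\log_2t\le t/2$, so $t\le2B$. If $t<4$, the same conclusion holds because $B>2$. Therefore $m\le M$. **Q.E.D.**

## 3. CONCLUDING REMARKS

With stored Q-factors, on-line PI can keep its policy optimal over all encountered states, outside a number of stages that is quadratic in the number of these states. The quadratic order is best possible for one evaluation per stage. Our bounds count stages, evaluations, and switches. They do not give a faster method for solving an explicitly specified problem, because Step 2 calls on linear programming. They are intended for large systems, where evaluations dominate the work and the encountered set is comparatively small.

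Parts (a) and (b) of Prop. 2.2 hold for any state sequence. Their proofs use only that the operators $T_\mu$ are affine, monotone, and contractive in a common weighted sup-norm. They therefore also apply to discounted semi-Markov problems, and to stochastic shortest path problems in which all policies are proper, with arbitrary restarts after termination.

Two questions remain open here. The examples of Prop. 2.4 have many controls per state, and we do not know whether the quadratic order is necessary when there are only two. We also do not know whether Prop. 2.2 can be achieved with at most one switch per stage, when only the current policy may be evaluated.
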